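# Stevens Exponent 2/3 in Critical Random Networks of Reliably Coupled Excitable Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excitable networks are thought to compress stimuli best at a critical point, where the response of a random network grows as the square root of the stimulus rate $r$. That law was obtained for junctions that transmit each spike at random. We ask what becomes of it when every junction is either absent or perfectly reliable. We answer rigorously for the Kinouchi–Copelli automaton with $n\ge3$ states, started from rest and observed for a long time. On the infinite Erdős–Rényi network at the percolation threshold, the weak-stimulus response is asymptotic to $\kappa r^{2/3}$, with $\kappa$ independent of the refractory period. Yet isolated avalanches have the same law as with unreliable junctions. We obtain the near-critical scaling function and an exact duality between the dynamic ranges below and above the threshold. The random network is a worst case: critical bond percolation on any infinite transitive graph responds at least as $r^{2/3}$, and this order is attained on $\mathbb Z^D$ for $D\ge11$. On these lattices the exponent falls to $1/(D+1)$ above the threshold, so if sufficiently weak responses are counted, the dynamic range is not maximized at criticality.

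*Keywords:* Gap junction, Excitable media, Dynamic range, Stevens law, Percolation, Continuum random tree

---

One of the lasting findings of psychophysics is that sensation often grows as a power $F\propto r^m$ of the stimulus [1]. A small Stevens exponent $m$ lets many decades of intensity fit into a narrow band of firing rates. A microscopic theory should say which features of a neural circuit fix this number.

Kinouchi and Copelli [2] proposed that $m$ is a critical exponent. In their random network of excitable elements, simulations and a mean-field calculation give $m=1/2$ when the branching ratio $\sigma$ equals one, and the dynamic range peaks there. They suggested that the random network is a lower bound for this enhancement. They also announced, without giving an exponent, a similar peak at the percolation threshold for Hodgkin–Huxley elements whose bonds are simply present or absent.

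Later work located the critical point of general stochastic networks by spectral methods [3,4]. Deterministic coupling has been studied on chains [5,6], on undiluted lattices, where scaling arguments give $m=1/(D+1)$ [7], and on scale-free graphs [8]. The contact process on a critically diluted lattice has a logarithmic response, because activity survives for a long time on finite clusters [9]. We know of no determination of $m$ for the reliably coupled automaton at the percolation threshold.

One might expect $m=1/2$ again. In a large random network, an isolated avalanche is a branching process with Poisson offspring of mean $\sigma$, whether there are many unreliable junctions or a few reliable ones. Here we prove that reliable junctions give $m=2/3$. We also prove that, for such junctions, the random network has the weakest critical response, up to a constant, when compared with any transitive graph.

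In the model, each vertex of a locally finite graph is an element with $n\ge3$ states. State $0$ is rest and state $1$ is a spike. After a spike the element passes through states $2,\dots,n-1$ and returns to rest. Independently for each element $i$ and time $t\ge1$, a *stimulus* $(i,t)$ occurs with probability $\lambda=1-e^{-r}$. An element at rest at time $t-1$ spikes at time $t$ if the stimulus $(i,t)$ occurs or if a neighbour spiked at time $t-1$. All elements rest at time $0$. This is the automaton of [2] with $p_{ij}\in\{0,1\}$, the links with $p_{ij}=0$ being deleted.

Let $M_i(T)$ be the number of spikes of $i$ up to time $T$. The firing rate of a connected graph $G$ is
$$f(G)=\limsup_{T\to\infty}\mathbb E M_i(T)/T .$$
We show below that it does not depend on $i$, and that it is an almost sure limit if $G$ is finite.

We consider two kinds of network. In the *random network*, each of $NK/2$ random links on $N$ elements is kept with probability $\sigma/K$. The response $F(\sigma,r)$ is the limit in probability, as $N\to\infty$, of the average firing rate of the elements. On an infinite, connected, vertex-transitive graph, each link is kept with probability $p$. Then $F(p,r)=\mathbb E f(\mathcal C)$, where $\mathcal C$ is the cluster of a fixed vertex $o$. We write $\chi(p)=\mathbb E|\mathcal C|$ and $p_c$ for the percolation threshold. In both cases $\theta$ is the fraction of elements in giant or infinite clusters.

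Put $F_0=\lim_{r\downarrow0}F$. Following [2], let $r_x$ be the stimulus at which $F$ reaches $F_0+x(1/n-F_0)$, and define the dynamic range
$$\Delta_x=10\log_{10}(r_{0.9}/r_x).$$
The usual choice is $x=0.1$.

Our main result involves Aldous's continuum random tree $\mathcal T$, the limit of uniform labelled trees on $s$ vertices with distances divided by $\sqrt s$ [10]. Let points $(v,t)$ fall on $\mathcal T$ at the times of a Poisson process of rate $a$, with independent positions drawn from the mass measure. Let $L_a(T)$ be the length of the longest sequence of points up to time $T$ with $t_{l+1}-t_l>d(v_l,v_{l+1})$. By subadditivity, the limit
$$g(a)=\lim_{T\to\infty}\mathbb E L_a(T)/T$$
exists. It contains no parameter of the automaton.

**Theorem 1.** *Consider the random network with $n\ge3$. Let $\bar f_s(r)$ be the mean of $f$ over all labelled trees on $s$ vertices, and let $\sigma^*\le1$ solve $\sigma^*e^{-\sigma^*}=\sigma e^{-\sigma}$.*

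*(a) For all $\sigma>0$ and $r>0$,*
$$F(\sigma,r)=\frac\theta n+\sum_{s\ge1}P_\sigma(s)\,\bar f_s(r),\qquad P_\sigma(s)=\frac{e^{-\sigma s}(\sigma s)^{s-1}}{s!}. \tag{1}$$
*Consequently $F_0=\theta/n$, and $\Delta_x(\sigma)=\Delta_x(\sigma^*)$ for every $0<x<0.9$. For fixed $\sigma\ne1$, $F-F_0\sim(1-\theta)r/(1-\sigma^*)$ as $r\to0$.*

*(b) If $r\to0$ and $(\sigma-1)/r^{1/3}\to w\in\mathbb R$, then*
$$\frac{F-F_0}{r^{2/3}}\longrightarrow\Phi(w)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-w^2u/2}\,g(u^{3/2})\,\frac{du}{u^2}\in(0,\infty). \tag{2}$$
*In particular $F(1,r)\sim\kappa r^{2/3}$, where $\kappa=\Phi(0)$ does not depend on $n$.*

The function $\Phi$ is even and strictly decreasing in $|w|$, so the evoked response peaks at the threshold on this scale. The critical window has width $r^{1/3}$, against $r^{1/2}$ in mean-field theory.

**Theorem 2.** *Let $n\ge3$ and $0<r\le1$.*

*(a) On every infinite, connected, locally finite transitive graph, and for every $p$,*
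$$\frac{\min\{r\chi(p),\,r^{2/3}\}}{8n+66}\le F(p,r)\le r\chi(p). \tag{3}$$
*In particular $F(p_c,r)\ge r^{2/3}/(8n+66)$.*

*(b) Suppose also that the graph is unimodular (for instance a Cayley graph), and that for some constant $C$,*
$$\chi(p)\le\frac C{p_c-p}\quad(p<p_c),\qquad \mathbb P_{p_c}(|\mathcal C|\ge s)\le\frac C{\sqrt s}. \tag{4}$$
*Then $F(p,r)\asymp\min\{r\chi(p),r^{2/3}\}$, uniformly in $p\le p_c$ and $r\le1$.*

Both bounds in (4) hold on $\mathbb Z^D$ for $D\ge11$ [11–13].

**Theorem 3.** *Let $n\ge3$ and $D\ge2$, and let $f_D(r)$ be the firing rate of the undiluted lattice $\mathbb Z^D$. Then $f_D(r)\asymp r^{1/(D+1)}$ for $r\le1$. For $p>p_c$ and every $r>0$, the infinite cluster almost surely fires at exactly the rate $f_D(r)$. For every $p$, $F(p,r)/f_D(r)\to\theta(p)$ as $r\to0$.*

If $F-F_0\asymp r^m$, then $\Delta_x=(10/m)\log_{10}(1/x)+O(1)$ as $x\to0$. The theorems therefore give the following values of $10/m$, in decibels per decade of response.

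| Network | Subcritical | Critical | Supercritical |
|---|---|---|---|
| Mean-field theory of [2] | 10 | 20 | 10 |
| Random, reliable junctions | 10 | 15 | 10 |
| $\mathbb Z^D$ with $D\ge11$, reliable junctions | 10 | 15 | $10(D+1)$ |

The origin of the exponent can be seen before any proof. A critical cluster of $s$ elements has diameter of order $\sqrt s$. It converts each stimulus into a wave until waves begin to meet, which happens when $rs\approx s^{-1/2}$, that is, at $s\approx r^{-2/3}$. Clusters of this size hold a fraction $r^{1/3}$ of the elements and fire at rate $r^{1/3}$. Replacing $p_{ij}$ by its mean hides the fact that two waves in the same cluster must use the same links. The main difficulty is that a large cluster fires at least as fast as its fastest region, so rare dense regions have to be controlled.

We now turn to the proofs. Let $d$ be the graph distance. A *chain* is a sequence of stimuli $(v_1,t_1),\dots,(v_k,t_k)$ with
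$$t_{l+1}-t_l\ge n+d(v_l,v_{l+1})\qquad(1\le l<k).$$
The first lemma is the analogue, for the automaton, of the representation of polynuclear growth by longest chains [14]. A related counting of excitations, without stimuli, appears in [15].

**Lemma 1.** *On a connected graph, $M_i(T)$ is the greatest length $k$ of a chain with $t_k+d(v_k,i)\le T$.*

*Proof.* Put $\tau_i^0=1-n$. Recursively, let $b_i^k$ be the first time $t\ge\tau_i^{k-1}+n$ of a stimulus at $i$, and put
$$\tau_i^k=\min_j\,[\,b_j^k+d(i,j)\,].$$
Then $|\tau_i^k-\tau_j^k|\le d(i,j)$ for all $k$, and hence $\tau_i^k\ge\tau_i^{k-1}+n$. Moreover,
$$\tau_i^k=\min\Big\{b_i^k,\;1+\min_{j\sim i}\tau_j^k\Big\}. \tag{5}$$

We check that spikes at the times $\tau_i^k$, $k\ge1$, obey the update rule, which determines the evolution uniquely. Element $i$ can next spike from time $\tau_i^{k-1}+n$ onwards. A neighbour's spike of index less than $k$ is delivered by time $\tau_i^{k-1}+2$, which is too early because $n\ge3$. By (5), the first input that is not too early arrives exactly at $\tau_i^k$.

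Finally, $\tau_i^k\le T$ if and only if some stimulus $(j,t)$ satisfies $t+d(j,i)\le T$ and $\tau_j^{k-1}\le t-n$. Induction on $k$ completes the proof. ∎

It follows that $M_i(T+d(i,j))\ge M_j(T)$, so $f$ does not depend on the element. It also follows that $f$ is nondecreasing in $r$, that it cannot increase on passing to a connected subgraph, and that
$$f(G)\le\min\{1/n,\;r|G|\}. \tag{6}$$

For finite $G$, let $L(T)$ be the length of the longest chain up to time $T$. A chain can be cut into blocks of duration $T$. Conversely, chains from blocks separated by pauses of $n+\operatorname{diam}G$ steps can be joined. The law of large numbers then gives
$$\frac{\mathbb E L(T)}{T+n+\operatorname{diam}G}\le f(G)\le\frac{\mathbb E L(T)}T\qquad(T\ge1), \tag{7}$$
and letting $T\to\infty$ shows that $f(G)$ is an almost sure limit.

**Lemma 2.** *Let $G$ be connected, and put $S_\alpha(v)=\sum_u e^{-\alpha d(u,v)}$ for $\alpha>0$.*

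*(a) For every ball $B$ of radius $\ell$,*
$$f(G)\ge\frac{r|B|}{1+(n+2\ell)\,r|B|}.$$

*(b) If $\sup_vS_\alpha(v)\le\alpha/(er)$, then $f(G)\le\alpha$. The same conclusion holds if $G$ is finite and $\sum_vS_\alpha(v)\le(\alpha/(er))^2$.*

*Proof.* (a) Build a chain in $B$ by always taking the first stimulus that comes at least $n+2\lfloor\ell\rfloor$ steps after the previous one. The mean gap is at most
$$n+2\ell-1+(1-e^{-r|B|})^{-1}\le n+2\ell+\frac1{r|B|}.$$

(b) A chain counted in Lemma 1 is specified by its vertices and by the gaps $t_{l+1}-t_l$, where we set $(v_{k+1},t_{k+1})=(i,T+1)$. The $l$th gap is at least $1+d(v_l,v_{l+1})$, and the gaps add up to at most $T$. Let $A(u,v)=e^{-\alpha d(u,v)}$. Since $\sum_{j\ge1+d}e^{-\alpha j}\le e^{-\alpha d}/\alpha$ and $\lambda\le r$, a union bound gives
$$\mathbb P(M_i(T)\ge k)\le e^{\alpha T}(r/\alpha)^k\,(A^k\mathbf 1)(i).$$

Under the first hypothesis, $(A^k\mathbf1)(i)\le(\alpha/(er))^k$. Under the second, the same holds with an extra factor $\sqrt{|G|}$, because $\|A\|^2\le\sum_{u,v}A(u,v)^2\le\sum_vS_\alpha(v)$. In both cases the probability is at most a constant times $e^{\alpha T-k}$. Hence $\mathbb E M_i(T)\le\alpha T+O(1)$. ∎

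From here on we write $R=r^{-1/3}$, and $C$ denotes constants that may change from line to line.

*Proof of Theorem 2.* We use three standard facts about percolation on transitive graphs [11,16].

* The function $\chi$ is finite and continuous on $[0,p_c)$, and diverges at $p_c$.
* The tree-graph inequality gives $\mathbb E|\mathcal C|^2\le\chi^3$.
* With distances measured inside the cluster, $\mathbb E\sum_{v\in\mathcal C}d(o,v)\le\chi^2$. Indeed, every vertex on a shortest open path from $o$ to $v$ is joined to $o$ and to $v$ by edge-disjoint paths, and the van den Berg–Kesten inequality applies.

The upper bound in (3) follows from (6). For the lower bound, suppose first that $\chi=\chi(p)\le R$. Let $B$ be the ball of radius $4\chi$ about $o$ in $\mathcal C$. By Markov's inequality,
$$\mathbb E|\mathcal C\setminus B|\le\chi/4,\qquad \mathbb E\big[|\mathcal C|;\,|\mathcal C|>4\chi^2\big]\le\chi/4 .$$
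Therefore $\mathbb E[|B|;\,|\mathcal C|\le4\chi^2]\ge\chi/2$. On the event $|\mathcal C|\le4\chi^2$ we have $(n+8\chi)r|B|\le4n+32$, since $\chi\ge1$ and $r\chi^3\le1$. Lemma 2(a) now gives $F\ge r\chi/(8n+66)$.

If $\chi(p)>R$, choose $p'<p$ with $\chi(p')=R$ and use $F(p,r)\ge F(p',r)$. This proves (a).

For (b), by monotonicity it is enough to show $F(p_c,r)\le CR^{-2}$. We claim that at $p_c$,
$$\mathbb P\big(f(\mathcal C)>y/R\big)\le CR^{-1}y^{-7/5}\qquad(y\ge1). \tag{8}$$
Put $\alpha=y/R$. By (6) we may assume $\alpha\le1$.

Thin the open links, keeping each with probability $e^{-\alpha}$, and let $\mathcal C'$ be the new cluster of $o$. Given $\mathcal C$, a vertex $v\in\mathcal C$ belongs to $\mathcal C'$ with probability at least $e^{-\alpha d(o,v)}$. Thus $S_\alpha(o)\le\mathbb E[\,|\mathcal C'|\mid\mathcal C\,]$, and by Jensen's inequality and (4),
$$\mathbb E S_\alpha(o)^2\le\mathbb E|\mathcal C'|^2\le\chi(p_ce^{-\alpha})^3\le C\alpha^{-3}.$$

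The tail bound in (4) gives $\mathbb E[|\mathcal C|^2;\,|\mathcal C|\le s]\le Cs^{3/2}$. By the mass-transport identity for unimodular graphs and the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\sum_{v\in\mathcal C}S_\alpha(v);\,|\mathcal C|\le s\Big]=\mathbb E\big[\,|\mathcal C|\,S_\alpha(o);\,|\mathcal C|\le s\big]\le Cs^{3/4}\alpha^{-3/2}.$$
Lemma 2(b) and Markov's inequality yield
$$\mathbb P(f(\mathcal C)>\alpha)\le Cs^{-1/2}+C(r/\alpha)^2s^{3/4}\alpha^{-3/2}.$$
With $s=y^{14/5}R^2$, both terms are of order $R^{-1}y^{-7/5}$. This proves (8).

Finally, by (6), (4) and (8),
$$F(p_c,r)\le r\,\mathbb E\min\{|\mathcal C|,R^2\}+\frac1R\int_1^\infty\mathbb P\big(f(\mathcal C)>y/R\big)\,dy\le CR^{-2}.\qquad∎$$

The proof of (8) also applies to the Galton–Watson tree with Poisson offspring of mean one. Its size has law $P_1(s)\sim(2\pi)^{-1/2}s^{-3/2}$. Given its size, it is a uniform labelled tree with a uniform root, which supplies the mass-transport identity. The thinned tree has $\mathbb E|\mathcal C'|^2=(1-e^{-\alpha})^{-3}$.

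*Proof of Theorem 1.* (a) We use the classical description of the Erdős–Rényi graph [17]. The fraction of vertices in tree components of size $s$ tends to $P_\sigma(s)$, and these components are equidistributed over labelled trees. We have $\sum_sP_\sigma(s)=1-\theta$, and all but $o(N)$ of the remaining vertices lie in one giant component. Since $f$ is bounded, the small components contribute the sum in (1).

For $\sigma>1$ and any fixed $J$, the giant component contains a star with $J$ leaves with probability tending to one. Divide time into blocks of $jn+2$ steps. In each block, with probability $1-(1-\lambda^j)^J$, some leaf receives $j$ stimuli spaced $n$ steps apart, starting at the first step. Such runs join into a chain, because two leaves are at distance at most two. Hence the star, and with it the giant component, fires at a rate of at least
$$\big[1-(1-\lambda^j)^J\big]\frac j{jn+2}.$$
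Letting $J\to\infty$ and then $j\to\infty$ shows that the rate of the giant component tends to $1/n$. This proves (1), and (6) gives $F_0=\theta/n$.

Next, $P_\sigma(s)=(\sigma^*/\sigma)P_{\sigma^*}(s)$ and $\sigma^*/\sigma=1-\theta$. Therefore
$$\frac{F(\sigma,r)-F_0}{1/n-F_0}=nF(\sigma^*,r),$$
which proves the duality. By (6) and Lemma 2(a), $\bar f_s(r)/r$ is at most $s$ and tends to $s$ as $r\to0$. For $\sigma\neq1$ we have $\sum_ssP_{\sigma^*}(s)=1/(1-\sigma^*)$, so dominated convergence gives the linear law.

(b) We first show that
$$\sqrt s\,\bar f_s(r)\to g(a)\qquad\text{when }s\to\infty\text{ and }rs^{3/2}\to a>0. \tag{9}$$
We use two parts of Aldous's theorem [10]. The distances between finitely many independent uniform vertices of a uniform labelled tree, divided by $\sqrt s$, converge jointly in law to those of $\mathcal T$. Also, the diameter divided by $\sqrt s$ is tight.

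Fix $T>0$ and put $T'=\lfloor T\sqrt s\rfloor$. Generate the stimuli up to time $T'$ as a Poisson number of independent uniform pairs $(v,t)$, with mean $rsT'\to aT$. Repeated pairs do not affect the longest chain. After division by $\sqrt s$, the times and distances converge jointly to those defining $L_a(T)$, and $n/\sqrt s\to0$. Equality in a limiting chain condition has probability zero, since the times have a density and are independent of the positions. The chain length is bounded by the Poisson number of pairs, so
$$\mathbb E L(T')\to\mathbb E L_a(T).$$

Applying (7) to each tree and averaging gives
$$0\le\sqrt s\,\Big(\frac{\mathbb E L(T')}{T'}-\bar f_s(r)\Big)\le rs^{3/2}\,\mathbb E\min\Big\{1,\frac{n+\operatorname{diam}}{T'}\Big\}.$$
By tightness, the right side vanishes as $s\to\infty$ and then $T\to\infty$. This proves (9). Lemma 2(a), applied to the whole tree, and tightness also show that $g(a)>0$.

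Now put $s=\lceil uR^2\rceil$, so that (1) becomes
$$R^2(F-F_0)=\int_0^\infty R^4P_\sigma(s)\,\bar f_s(r)\,du .$$
We have $P_\sigma(s)=\sigma^{-1}(\sigma e^{1-\sigma})^sP_1(s)$ and $(\sigma e^{1-\sigma})^s\to e^{-w^2u/2}$. By (9), the integrand converges for each $u>0$ to
$$(2\pi)^{-1/2}\,u^{-2}e^{-w^2u/2}\,g(u^{3/2}).$$
Since $P_\sigma\le P_1/\sigma$ and $\bar f_s\le rs$, it is at most $Cu^{-1/2}$. Dominated convergence therefore applies on every interval $(0,U]$.

For the rest, apply (8) to the critical Galton–Watson tree $\mathcal C$, and note that $\mathbb P(|\mathcal C|>UR^2)\le CR^{-1}U^{-1/2}$. The range $u>U$ contributes at most
$$\sigma^{-1}R^2\,\mathbb E\big[f(\mathcal C);\,|\mathcal C|>UR^2\big]\le C\int_0^\infty\min\{U^{-1/2},y^{-7/5}\}\,dy\le CU^{-1/7}.$$
Letting $U\to\infty$ proves (2), including the finiteness of $\Phi$. ∎

*Proof of Theorem 3.* Lemma 2(a) with $\ell=r^{-1/(D+1)}$ gives the lower bound on $f_D$. For $\alpha\le1$ we have $S_\alpha=\coth(\alpha/2)^D\le(3/\alpha)^D$. Lemma 2(b), together with $f_D\le1$, then gives $f_D\le(3^Der)^{1/(D+1)}$.

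We next show, by a standard reflection argument, that the boxes $\Lambda_T=[-T,T]^D$ satisfy $\sup_Tf(\Lambda_T)=f_D$. Write $|\cdot|$ for the $\ell^1$ norm. For $|z|\le T$, let $Y_z$ be the length of the longest chain with
$$|v_1-z|\le t_1-1,\qquad t_k+|v_k|\le T .$$
Such a chain leads from $z$ to $0$ and stays in $\Lambda_T$. By Lemma 1, $M_0(T)=\max_zY_z$.

Changing all the stimuli at one time changes $Y_z$ by at most one. The bounded-differences inequality [18] and a union bound over $z$ thus provide a deterministic $z$ with
$$\mathbb E Y_z\ge\mathbb E M_0(T)-C\sqrt{T\log T}.$$
By time reversal, the longest chain from $0$ to $z$ has the same law as $Y_z$. Alternating the two kinds of chain, with pauses of $n$ steps, gives $f(\Lambda_T)\ge\mathbb E Y_z/(T+n)$. Taking the upper limit in $T$ proves the claim.

For $p>p_c$, a given box is fully open and connected to infinity with positive probability, by the Harris inequality. By ergodicity and the uniqueness of the infinite cluster [19], that cluster almost surely contains fully open boxes of every size. Its rate is therefore at least $\sup_Tf(\Lambda_T)=f_D$. It is at most $f_D$ because the cluster is a subgraph of $\mathbb Z^D$.

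A finite cluster has $f(\mathcal C)/f_D\le\min\{1,r|\mathcal C|/f_D\}$, which tends to zero as $r\to0$. Dominated convergence gives $F/f_D\to\theta$. ∎

The limits in these results should be kept in mind. We take $T\to\infty$ and $N\to\infty$ before $r\to0$. The saturation of the giant component is caused by rare hubs acting as pacemakers, and Theorem 3 similarly relies on rare intact boxes. At weak stimuli, both effects may need very large networks. On graphs with loops, the start from rest excludes pre-existing rotating waves. Our comparisons between subcritical and critical dynamic ranges, and those on lattices, concern small $x$. We have not proved that the peak on the random network lies exactly at $\sigma=1$ for $x=0.1$, and we prove nothing about Hodgkin–Huxley elements.

Two extensions remain open. In low dimensions, the scaling argument given above suggests
$$m=\frac{D-d_f+d_{\min}}{d_f+d_{\min}},$$
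where $d_f$ and $d_{\min}$ are the fractal dimensions of critical clusters and of their shortest paths. This is about $0.41$ for $D=2$, but it is only a conjecture. For junctions that fail with a small probability, we expect a crossover from $m=2/3$ back to $m=1/2$ at the weakest stimuli.

These results bear on how evidence for neural criticality is read. The law of isolated avalanches, including the size exponent $3/2$, is the same in the two versions of the random network. It therefore cannot tell us whether to expect the exponent $2/3$ proved here or the exponent $1/2$ of [2]. The two cases could instead be separated by lengthening the refractory period. The mean-field critical response of [2] is $\sqrt{r/(n-1+(K-1)/2K)}$, which decreases with $n$. With reliable junctions, the leading term $\kappa r^{2/3}$ does not change.

In summary, a reliably coupled excitable network computes the longest causal chain among the stimuli it receives. Its response is set by the distances within its clusters as well as by their sizes. At the percolation threshold this gives the random network a Stevens exponent of $2/3$, and no transitive graph has a larger one.
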